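\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}_n}
\newcommand{\trim}{\hat\theta_{\mathrm{trim}}}
\allowdisplaybreaks

\title{Doubly robust estimation when unknown instruments violate positivity: a logarithmic limit on dimension-free guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative methods, such as the $e$-score of D\'iaz (2018), aim to undo positivity violations caused by instruments without being told which covariates the instruments are. We determine how much of this is possible, uniformly in the number and strength of the instruments, for a bounded counterfactual mean. We assume that the instruments are independent of the other covariates, that the latter move the log-odds of treatment by at most $\gamma$, and that a fraction at least $p$ is treated. The analyst has a propensity fit with $L_2$ error $\delta$, and an outcome fit with $L_2$ error $\epsilon$ that ignores the instruments. If the instruments were known, the risk would be $O(n^{-1/2}+\epsilon\delta)$. When they are unknown, $\delta\to0$ and $n\epsilon^2\to\infty$, we show that the minimax absolute error is
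\[
\{1+o(1)\}\,\frac{\gamma\log(1/p)}{2}\cdot\frac{\epsilon}{\log\min(n\epsilon^2,1/\delta)}.
\]
The lower bound holds in fixed dimension for estimators that use the covariates only through the two fitted values, as the $e$-score estimators do. It holds for all estimators once there are $3n\log\log n$ covariates. The upper bound needs no condition on the tail of the propensity score. It is attained by trimming where the distribution of the fitted log-odds has least hazard. The same estimator attains the exact minimax constant for each of a family of prescribed log-odds distributions, which includes Gaussian ones.
\end{abstract}

\section{Introduction}

An observational study identifies a causal effect when the measured covariates account for confounding and every covariate stratum has some chance of being treated. Analysts pursue the first requirement by recording many covariates, and in doing so endanger the second \citep{damour}. The damage seems needless when it is done by instruments, which predict treatment but not the outcome. Deleting them creates no bias and lowers the efficiency bound \citep{hahn}. The difficulty is that the analyst seldom knows which covariates they are.

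Collaborative estimation \citep{vdlg} tries to let the outcome data decide. \citet{diaz} proposed an economical version, the $e$-score, which reduces the propensity score by two univariate regressions and needs neither sparsity nor a search over covariates. His motivating example has independent instruments and no confounding. There the $e$-score is constant however strong the instruments are, and he conjectures that in general his estimators act much like deleting instruments. Related proposals adjust for the fitted outcome regression \citep{benkeser}, for a learned representation \citep{christgau,waage}, or for a deconfounding score \citep{clivio}. These works describe the gain from a good reduction. We ask how much of that gain can be guaranteed when the reduction is unknown.

The limits we know of do not answer this question. Under strong positivity, the product of the two nuisance errors is the best possible bias for black-box fits \citep{bkw,jin}. Weak positivity can rule out $n^{1/2}$-consistency \citep{khan}, and guarantees in that case rest on a tail condition for the propensity score \citep{mawang,dorn}. Without positivity, existing results extrapolate a model for the outcomes or the effects \citep{cai,extrap}. In our problem the outcome regression has no smoothness and the propensity score obeys no tail bound. What is known is the cause of the violation.

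Our main contribution is the exact asymptotic minimax risk when confounding of bounded strength is added to D\'iaz's example. Suppose the outcome fit ignores the instruments and has error $\epsilon$, and the propensity fit has error $\delta$. Then the product $\epsilon\delta$ is replaced by $\epsilon/\log\min(n\epsilon^2,1/\delta)$, times an explicit constant, whenever this logarithm diverges (Theorem~\ref{th:minimax}). Uniformly consistent estimation is therefore possible even when a fixed fraction of the population is essentially never treated. On the other hand, even the true propensity score reduces the outcome error by only a logarithmic factor. The lower bound covers every way of post-processing the fitted values. It covers all estimators when the number of covariates is at least $3n\log\log n$.

Our second contribution identifies what governs the risk for a given distribution of the fitted log-odds. For a family of distributions spread on the logarithmic scale, it is the least value of the hazard function over the range in which weighting is reliable (Theorem~\ref{th:local}). We also show that, for post-processing methods, the two fits do not reinforce each other at all if the outcome fit may depend on the instruments (Proposition~\ref{pr:sensible}).

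\section{Notation and Inferential Problem}\label{sec:problem}

We observe $n$ independent copies of $O=(W,A,Y)\sim\PP$, with covariates $W\in\mathbb R^d$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Write $\Pn$ for the empirical distribution, $\PP f=\int f\,d\PP$, and $\|\cdot\|$ for the $L_2(\PP)$ norm. Let $m(w)=E(Y\mid A=1,W=w)$ and $g(w)=\PP(A=1\mid W=w)\in(0,1)$. The target is $\theta=\PP m$, which is the mean outcome under treatment if there is no unmeasured confounding.

Fix $\gamma>0$ and $p\in(0,1)$. We assume that the coordinates of $W$ admit a partition $(W_I,W_P)$, unknown to the analyst, with the following properties.
\begin{description}
\item[A1 (Instruments).] $W_I$ and $W_P$ are independent, and $m$ depends only on $w_P$.
\item[A2 (Bounded confounding).] $\PP(A=1)\ge p$, and for all $w_I$ in the range of $W_I$ and all $w_P,w_P'$ in the range of $W_P$,
\[
|\logit g(w_I,w_P)-\logit g(w_I,w_P')|\le\gamma .
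\]
\end{description}
Assumption A2 has the form of the sensitivity model of \citet{rosenbaum}. It places no bound on the effect of the instruments. The limiting case $\gamma=0$ is Figure 1 of \citet{diaz}, where the mean among the treated is already $n^{1/2}$-consistent.

As in \citet{bkw}, the fits $\hat m:\mathbb R^d\to[0,1]$ and $\hat g:\mathbb R^d\to(0,1)$ are fixed functions, for example trained on other data. Let $0<\epsilon\le1/2$ and $\delta\ge0$.
\begin{description}
\item[C1 (Sensible outcome fit).] $\hat m$ depends only on $w_P$.
\item[C2 (Accuracy).] $\|\hat m-m\|\le\epsilon$ and $\|\hat g-g\|\le\delta$.
\end{description}
Condition C1 is taken from D\'iaz's example. It does not reveal the partition, because $\hat m$ may also ignore confounders. The choice $\hat m\equiv1/2$, $\epsilon=1/2$ is always available.

Let $\M$ be the set of triples $(\PP,\hat g,\hat m)$ satisfying A1, A2, C1 and C2. An estimator may depend on the sample, on the functions $\hat g$ and $\hat m$, and on $(\gamma,p,\epsilon,\delta)$. We call it \emph{score-based} if it uses the sample and the fits only through $\{\hat g(W_i),\hat m(W_i),A_i,Y_i\}_{i\le n}$. We study
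\[
\Risk(\M)=\inf_{\hat\theta}\sup_{\M}E|\hat\theta-\theta|
\]
in two settings:
\begin{description}
\item[(S)] $d\ge5$, and the infimum is over score-based estimators;
\item[(G)] $d\ge3n\log\log n$, and the infimum is over all estimators.
\end{description}
The quantities $\epsilon$, $\delta$ and $d$ may vary with $n$. With $1/0=\infty$, put
\[
R=\log\min(n\epsilon^2,1/\delta),\qquad T=\logit g(W),\qquad \hat T=\logit\hat g(W).
\]
Note that $R\le\log n$. Weighting is unreliable for propensities below $e^{-R}$, either because too few such units are treated or because $\hat g$ cannot resolve values that small.

\subsection{Existing estimators and an oracle benchmark}

Applied to the fits above, the $e$-score is defined by
\[
r(W)=E\{Y-\hat m(W)\mid A=1,\hat g(W)\},\qquad e(W)=E\{\hat g(W)\mid r(W)\}.
\]
\citet{diaz} shows that $\hat m+A(Y-\hat m)/e$ has mean $\theta$ if either fit is correct. He builds two targeted estimators from this fact. For the second, he states an asymptotic linearity theorem at a fixed law with strong positivity, under conditions that include $\epsilon\delta=o(n^{-1/2})$. Both estimators are score-based, whichever univariate smoothers they use. So are the augmented inverse probability weighted (AIPW) estimator, its trimmed versions, and the estimator of \citet{benkeser}.

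The product condition is the natural one for an analyst who is told the partition.

\begin{proposition}[Known instruments]\label{pr:oracle}
An estimator that is given the partition can attain risk $O(n^{-1/2}+\epsilon\delta)$, uniformly over $\M$ and $d$.
\end{proposition}

All proofs are in the Supplementary Materials.

\section{Trimming bias under unknown instruments}

Trimming \citep{crump}, including its smooth form \citep{yang}, replaces the population by a weighted one. If the weight is $\omega(T)$, the mean of the residual $s=m-\hat m$ changes by $\cov\{\omega(T),s\}/E\omega(T)$. The usual bounds on this change involve the fraction of units removed. Under A1 and A2, only the units near the threshold matter.

\begin{lemma}[Boundary bound]\label{le:boundary}
Assume A1 and A2. Let $\omega$ be $L$-Lipschitz, and constant on each of $(-\infty,t_0]$ and $[t_1,\infty)$. For every square-integrable function $s$ of $W_P$,
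\[
|\cov\{\omega(T),s\}|\le\tfrac12\gamma L\,\|s\|\;\PP(t_0-\gamma\le T\le t_1+\gamma).
\]
\end{lemma}

Far from the threshold, the instruments alone decide whether a unit is kept, and they carry no information about $s$. This is also the reasoning behind identification at infinity \citep{andrews}, although here the instrument index is not available.

For a ramp near $t$, the bound on the bias is roughly $\gamma\epsilon/2$ times the hazard of $T$ at $t$, that is, its density divided by $\PP(T>t)$. Since a fraction $p$ is treated, the integral of the hazard over most of $[-R,0]$ is at most about $\log(1/p)$. Some threshold therefore has hazard at most about $\log(1/p)/R$. This pigeonhole step is the one used for region growing in graph partitioning \citep{leighton}. The next section makes the argument precise.

\section{Proposed Estimator}

Let $K=\lfloor R^{1/2}\rfloor$, $\ell=R/(K+2)$, $b=\ell^{1/2}$, and $a_k=-R+k\ell$ for $k=1,\dots,K+1$. For $R$ large enough that $\ell>2b$, the estimator is computed as follows.
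\begin{enumerate}[label=Step~\arabic*.,leftmargin=*]
\item \textit{Find the block of least hazard.} Let $\hat G_k=\Pn(\hat T>a_k)$, and let $\hat k$ minimize $\hat G_k/\hat G_{k+1}$ over $1\le k\le K$.
\item \textit{Place a ramp in that block.} Let $\omega_k(t)=\min\{1,(t-a_k-b)_+/(\ell-2b)\}$.
\item \textit{Correct the outcome fit.} Compute
\[
\Pn\hat m+\frac{\Pn\{\omega_{\hat k}(\hat T)A(Y-\hat m)/\hat g\}}{\Pn\,\omega_{\hat k}(\hat T)},
\]
and let $\trim$ be its projection onto $[0,1]$. If $\hat G_{K+1}=0$, set $\trim=1/2$.
\end{enumerate}
This estimator is score-based, and it uses neither $\gamma$ nor $p$. Its risk is controlled by the least average hazard over a block,
\[
h=\min_{1\le k\le K}\frac1\ell\log\frac{G_k}{G_{k+1}},\qquad G_k=\PP(\hat T>a_k).
\]

\begin{theorem}[Risk of $\trim$]\label{th:upper}
There are constants $C$ and $R_0$, depending only on $(\gamma,p)$, such that for $R\ge R_0$, every $d$ and every element of $\M$,
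\[
E|\trim-\theta|\le\tfrac12\gamma\epsilon h+C\epsilon R^{-5/4},
\qquad
h\le\frac{\log(1/p)}{R}+CR^{-3/2}.
\]
\end{theorem}

The proof uses only $e^R\le\min(n\epsilon^2,1/\delta)$. The theorem therefore remains true if a smaller value of $R$ is used throughout.

\begin{remark}\label{re:escore}
Weighting by the exact $e$-score does not have this guarantee. Fix $p'\in(p,1)$ and let $N=\lceil3\gamma^{-1}\log n\rceil$, with $n$ large. Let the instrument $V$ take the values $0,1,N$ with probabilities $2(1-p')/3$, $(1-p')/3$, $p'$. Let the confounder $U$ be an independent Bernoulli$(1/2)$ variable, and put $J=V+U$. Take $\hat T=T=\gamma J-2\log n$, $\hat m=1/2$ and $s=\epsilon(2U-1)$.

Then $r$ equals $-\epsilon$, $\epsilon/3$ and $\epsilon$ for $J$ in $\{0,N\}$, $\{1\}$ and $\{2,N+1\}$, respectively. The $e$-score is bounded away from zero on the first and third sets. With probability tending to one, the second contains no treated unit. Hence
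\[
\Pn\{\hat m+A(Y-\hat m)/e\}=\theta-(1-p')\epsilon/6+O_P(n^{-1/2}).
\]
\end{remark}

\section{Lower Bounds}

The logarithmic gain in Theorem~\ref{th:upper} cannot be improved, even in its constant.

\begin{theorem}[Exact minimax risk]\label{th:minimax}
In each of the settings (S) and (G), if $R\to\infty$, then
\[
\Risk(\M)=\{1+o(1)\}\,\frac{\gamma\,\epsilon\log(1/p)}{2R}.
\]
The same holds if $\logit g$ is required to be a function of $w_I$ plus a function of $w_P$.
\end{theorem}

\begin{corollary}[No product condition suffices]\label{co:rootn}
In each of the settings (S) and (G), and for any sequence $\delta\ge0$, we have $\Risk(\M)=O(n^{-1/2})$ if and only if $\epsilon=O(n^{-1/2})$.
\end{corollary}

For example, let $\epsilon=\delta=n^{-1/3}$. The risk is $O(n^{-1/2})$ if the partition is known, or if $\gamma=0$. For any fixed $\gamma>0$ and an unknown partition, it is asymptotic to $\tfrac32\gamma\log(1/p)\,n^{-1/3}/\log n$.

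The proof has two parts. The first takes a geometric instrument and a binary confounder. Shifting a geometric law multiplies its probabilities by a constant, a property familiar from differential privacy \citep{ghosh}. As a result, the confounder has the same distribution in every informative propensity stratum, yet this distribution differs by order $1/R$ from the one in the population. When $\hat g=g$, the $e$-score in this example is constant outside one stratum of probability $O(1/R)$.

The second part hides the partition. We spread the instrument and the confounder over many coordinates, so that the sample essentially reveals only their sum. The aim is that of \citet{robins}. The tools are additive secret sharing and the near-uniformity of random subset sums \citep{impagliazzo,ishai}.

\subsection{The risk for a given distribution of the fitted scores}

The distribution of $\hat T$ is estimable, so an analyst can tell whether it resembles the worst case. The next theorem shows that the logarithmic limit is not confined to that case. For a distribution function $F$, let $\M_F$ consist of the elements of $\M$ under which $\hat T/R$ has distribution $F$.

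\begin{theorem}[The least hazard determines the risk]\label{th:local}
Let $F$ be fixed and continuous, with $1-F(0)>p$. Assume it has a continuous positive density $f$ on $(-1-\zeta,\infty)$ for some $\zeta>0$, and that
\[
\lambda_*=\inf_{z\ge-1}\frac{f(z)}{1-F(z)}
\]
is attained in $[-1,0]$. In each of the settings (S) and (G), if $R\to\infty$, then
\[
\Risk(\M_F)=\{1+o(1)\}\,\frac{\gamma\,\epsilon\,\lambda_*}{2R}.
\]
The estimator $\trim$ attains this risk without knowledge of $F$.
\end{theorem}

The condition on $\lambda_*$ holds for every log-concave density that is positive on $\mathbb R$, because its hazard is nondecreasing. If $\hat T\sim N(0,\sigma^2R^2)$ and $p<1/2$, then $\lambda_*=\phi(1/\sigma)/\{\sigma\Phi(1/\sigma)\}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

\subsection{The role of a sensible outcome fit}

The rate $\epsilon/R$ is still a product of two small factors, and so is a weak form of rate double robustness. This depends on C1. Let $\M'$ be defined as $\M$ is, but without C1.

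\begin{proposition}[No product without C1]\label{pr:sensible}
In setting (S), with $\delta=0$ and $n^{-1/2}\le\epsilon\le1/2$, we have $\Risk(\M')\asymp\min(\epsilon,1/\log n)$ as $n\to\infty$, with constants depending only on $(\gamma,p)$.
\end{proposition}

The first term is achieved by discarding the propensity score, and the second by discarding the outcome fit. Combining the two gains at most a constant factor.

\section{Discussion}

We have measured the cost of not knowing which covariates are instruments, in a model where deleting them would restore strong positivity. Once there is confounding, no reduction computed from the fitted values can imitate deletion uniformly over the strength of the instruments. With enough covariates, no other method can either. The available improvement over the outcome error is one logarithmic factor. These are uniform statements, and they do not bear on limit theorems at a fixed law with strong positivity.

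Several questions are not settled here. We do not determine the risk of unrestricted estimators when $d<3n\log\log n$, where a search over partitions may help. The lower bound in Theorem~\ref{th:local} uses interactions between instruments and confounders, so for a given $F$ an additive model may allow a smaller risk. We have also not treated instruments that are independent of $W_P$ only conditionally. Lastly, the remainder in Theorem~\ref{th:upper} decays very slowly. The estimator $\trim$ shows that the lower bounds are sharp, but its tuning is not designed for practical sample sizes.

\appendix
\section{Supplementary Materials}

Throughout, $s=m-\hat m$, and $C$ denotes constants depending only on $(\gamma,p)$.

\subsection{Proposition~\ref{pr:oracle}}
\begin{proof}
Let $g_P(u)=Eg(W_I,u)$. The function $\log\expit$ is $1$-Lipschitz, so A2 gives $g_P\ge e^{-\gamma}\PP g\ge e^{-\gamma}p$. Let $\hat g_P(u)$ be the larger of $e^{-\gamma}p$ and the average of $\hat g(W_{I,i},u)$ over the first half of the sample. By A1 and Jensen's inequality, $E\|\hat g_P-g_P\|\le\delta+Cn^{-1/2}$.

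Now average $\hat m+A(Y-\hat m)/\hat g_P$ over the second half. Given the first half, the summands are independent and bounded by $C$. Their bias is $\PP\{(g_P/\hat g_P-1)s\}$, because $s$ and $\hat g_P$ depend only on $W_P$. Its absolute value is at most $C\epsilon\|\hat g_P-g_P\|$.
\end{proof}

\subsection{Lemma~\ref{le:boundary}}
\begin{proof}
For $u$ in the range of $W_P$, let $T_u=\logit g(W_I,u)$ and $\bar\omega(u)=E\omega(T_u)$. By A2, $|T_u-T_{u'}|\le\gamma$ and $|T_u-T|\le\gamma$. If $T<t_0-\gamma$, then both $T_u$ and $T_{u'}$ are below $t_0$. If $T>t_1+\gamma$, both are above $t_1$. In either case $\omega(T_u)=\omega(T_{u'})$. Hence
\[
|\bar\omega(u)-\bar\omega(u')|\le\gamma L\,\PP(t_0-\gamma\le T\le t_1+\gamma).
\]
The standard deviation of $\bar\omega(W_P)$ is at most half the right side. By independence, $\cov\{\omega(T),s\}=\cov\{\bar\omega(W_P),s\}$. The Cauchy--Schwarz inequality finishes the proof.
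\end{proof}

\subsection{Theorem~\ref{th:upper}}
\begin{proof}
Both $K$ and $\ell$ are of order $R^{1/2}$. Take $R$ so large that $b\ge\gamma+1$ and $\ell-2b\ge1$. Put $\tau=e^{a_1}/4$. Then $\hat g\ge\tau$ wherever $\omega_k(\hat T)>0$, and the derivative of $\expit$ is at least $\tau$ on $[a_1,0]$. Since $e^R\le\min(n\epsilon^2,1/\delta)$,
\begin{equation}\label{eq:small}
\delta/\tau\le4e^{-\ell},\qquad 1/(n\tau)\le4\epsilon^2e^{-\ell},\qquad 1/n\le\epsilon^2e^{-R}.
\end{equation}

\emph{The least hazard.} Because $a_{K+1}=-\ell$, we have $p-\delta\le\PP\hat g\le G_{K+1}+e^{-\ell}$. Thus $G_{K+1}\ge p-2e^{-\ell}$. Summing over blocks gives $K\ell h\le\log(G_1/G_{K+1})\le\log(1/G_{K+1})$. As $K\ell=R-2\ell$, the second claim follows.

\emph{Bias.} Let $H_k=\omega_k(\hat T)\{A(Y-\hat m)/\hat g-\PP s\}$. Then
\[
\PP H_k=\PP\Big\{\omega_k(\hat T)\frac{g-\hat g}{\hat g}\,s\Big\}
+\PP\big[\{\omega_k(\hat T)-\omega_k(T)\}(s-\PP s)\big]+\cov\{\omega_k(T),s\}.
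\]
The map $x\mapsto\omega_k(\logit x)$ is $1/\tau$-Lipschitz. Each of the first two terms is therefore at most $\epsilon\delta/\tau$ in absolute value. By C1 and Lemma~\ref{le:boundary}, the third is at most
\[
\frac{\gamma\epsilon}{2(\ell-2b)}\,\PP(a_k+1\le T\le a_{k+1}-1)
\]
in absolute value. On the event displayed, either $\hat T\in(a_k,a_{k+1}]$ or $|\hat g-g|\ge\tau$. The latter has probability at most $\delta^2/\tau^2$. By \eqref{eq:small},
\begin{equation}\label{eq:bias}
|\PP H_k|\le\frac{\gamma\epsilon\,(G_k-G_{k+1})}{2(\ell-2b)}+C\epsilon e^{-\ell}.
\end{equation}

\emph{Variance.} Using $g\le\hat g+|g-\hat g|$,
\[
\PP H_k^2\le2+2\PP\{\omega_k(\hat T)g/\hat g^2\}\le2+2/\tau+2\delta/\tau^2\le C/\tau .
\]
Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:var}
E|(\Pn-\PP)\hat m|+E\max_k|(\Pn-\PP)H_k|\le CK\epsilon e^{-\ell/2}.
\end{equation}

\emph{Selection.} Let $\mathcal E$ be the event that $|\hat G_k-G_k|\le1/R$ for all $k\le K+1$. By Chebyshev's inequality and \eqref{eq:small}, its complement has probability at most $(K+1)R^2\epsilon^2e^{-R}$. The loss there is at most one.

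On $\mathcal E$, for large $R$, we have $\Pn\omega_k(\hat T)\ge\hat G_{k+1}\ge p/2$ for all $k$. The definition of $\hat k$ gives
\begin{equation}\label{eq:select}
\frac{G_{\hat k}-G_{\hat k+1}}{\hat G_{\hat k+1}}
\le\frac{\hat G_{\hat k}}{\hat G_{\hat k+1}}-1+\frac CR
\le e^{\ell h}-1+\frac CR\le\ell h+\frac CR,
\end{equation}
where the last step uses $\ell h\le CR^{-1/2}$. Also on $\mathcal E$,
\[
|\trim-\theta|\le|(\Pn-\PP)\hat m|+|\Pn H_{\hat k}|/\hat G_{\hat k+1}.
\]
Combining \eqref{eq:bias}, \eqref{eq:var} and \eqref{eq:select},
\[
E|\trim-\theta|\le\frac{\gamma\epsilon}2\cdot\frac{\ell h+C/R}{\ell-2b}+C\epsilon R^3e^{-\ell/2}.
\]
Since $b/\ell\le CR^{-1/4}$ and $h\le C/R$, the first claim follows.
\end{proof}

\subsection{A lemma for the lower bounds}

All our constructions use independent variables $U\in\{0,1\}$ and $V\in\mathbb Z$ of the following form. For $\eta>0$, $\rho=e^{-\eta}$ and $0\le\kappa\le\rho$, let
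\begin{equation}\label{eq:UV}
\frac{\PP(U=1)}{\PP(U=0)}=\rho,\qquad
\pi_v=\PP(V=v)\propto\begin{cases}\rho^{v},&v\ge0,\\ \kappa^{|v|},&v<0,\end{cases}
\qquad J=V+U.
\end{equation}
The event $J=j$ consists of the two cases $(V,U)=(j-1,1)$ and $(V,U)=(j,0)$. For $j$ in the support of $J$, the odds of $U=1$ given $J=j$ are therefore
\begin{equation}\label{eq:odds}
\frac{\rho\,\pi_{j-1}}{\pi_j}=\begin{cases}1,&j\ge1,\\ \rho\kappa,&j\le0.\end{cases}
\end{equation}
In the population, by contrast, $E(2U-1)=-\tanh(\eta/2)$.

\begin{lemma}[Hiding the confounder]\label{le:hide}
Let $R\to\infty$, and let $\eta=c/R$ for a fixed $c>0$. For each $n$, let $(U,V)$ be as in \eqref{eq:UV}, and let $X\in\mathbb R^3$ be independent of $(U,V)$. Let $g$ be a function of $(X,V,U)$ and $\hat g$ a function of $(X,J)$, both with values in $(0,1)$. Draw $A$ as Bernoulli$(g)$, and put $\beta=E(2U-1\mid X,J,A=1)$. Assume that:
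\begin{enumerate}[label=(\roman*)]
\item for large $n$, changing $U$ changes $\logit g$ by at most $\gamma$, $Eg\ge p$, and $\|\hat g-g\|\le\delta$;
\item $n\epsilon^2\,\PP(A=1,\beta\ne0)\to0$.
\end{enumerate}
Then, in each of the settings (S) and (G), there is a finite subset of $\M$ on which the minimax risk is at least $\{1-o(1)\}\epsilon\eta/2$. In each of its elements, $(X,V)$ is a function of $W_I$, $U$ is a function of $W_P$, and $(X,V,U,g,\hat g)$ is as specified.
\end{lemma}

\begin{proof}
Take $\hat m=1/2$ and $m_\pm=1/2\pm\epsilon(2U-1)$. Let $Y$ be Bernoulli$(m_\pm)$ if $A=1$, and let $Y=0$ otherwise. The targets are $\theta_\pm=1/2\mp\epsilon\tanh(\eta/2)$. If $Q_\pm$ are any two laws for the data available to an estimator, the triangle inequality gives
\begin{equation}\label{eq:lecam}
\max_\pm E_{Q_\pm}|\hat\theta-\theta_\pm|\ge\epsilon\tanh(\eta/2)\,\{1-\mathrm{TV}(Q_+,Q_-)\}.
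\end{equation}
It remains to make the total variation distance tend to zero.

\emph{Setting (S).} Let $W_P=U$ and $W_I=(X,V)$, padded with constants. A score-based estimator is a function of the $n$ copies of $Z^\circ=(X,J,A,Y)$. The law of $(X,J,A)$ does not depend on the sign. Given $(X,J)$ and $A=1$, the outcome is Bernoulli$(1/2\pm\epsilon\beta)$. These two Bernoulli laws have Hellinger affinity $(1-4\epsilon^2\beta^2)^{1/2}\ge1-4\epsilon^2\beta^2$. The affinity between the two samples is thus at least $1-4n\epsilon^2\PP(A=1,\beta\ne0)$. By (ii) it tends to one, so their total variation distance tends to zero.

\emph{Setting (G): the covariates.} Let $M=\lceil2\eta^{-1}\log n\rceil$ and $q=2M+2$. Since $R\le\log n$, we have $q=O(\log^2n)$. Identify $\mathbb Z_q$ with $\{-M,\dots,M+1\}$. Put
\[
V'=V1\{|V|\le M\},\qquad V''=V-V',\qquad J'=V'+U.
\]
The integers $U$, $V'$ and $J'$ are determined by their residues modulo $q$. Moreover, $\PP(V''\ne0)\le2\rho^M\le2n^{-2}$.

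Let $N=d-4$, and let $\mathcal S$ be the family of the $2^{N-2}$ subsets of $\{1,\dots,N\}$ that contain $1$ but not $N$. Fix $S\in\mathcal S$. Given all the preceding variables, draw $B\in\mathbb Z_q^N$ uniformly subject to
\[
\sum_{j\in S}B_j=U,\qquad\sum_{j\notin S}B_j=V'\qquad(\text{mod }q).
\]
Set $W=(X,V'',B)$, and call the resulting law of $O$ by the name $P_{S,\pm}$. Take $W_P=B_S$ and $W_I=(X,V'',B_{S^c})$.

These two blocks are generated by separate randomizations of $U$ and of $(X,V)$, so they are independent. They determine $U$ and $(X,V)$, respectively. Further, $J=V''+J'$, and $J'$ is the residue of the sum of all coordinates of $B$. Hence $\hat g$ is one function of $W$, common to all $S$ and both signs. By (i), each $(P_{S,\pm},\hat g,\hat m)$ belongs to $\M$.

\emph{Setting (G): averaging over the partition.} Let $Z=(X,V'',J',A,Y)$. Its law does not depend on $S$. Define $\bar P_\pm$ by drawing $Z$ from this law, and then drawing $B$ uniformly subject only to $\sum_jB_j=J'$. Under $P_{S,\pm}$ and given $(Z,U)$, the vector $B$ is uniform on a fraction $1/q$ of that set. Therefore
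\[
L_S:=\frac{dP_{S,\pm}}{d\bar P_\pm}=q\,\PP_\pm(U=u\mid Z)\Big|_{u=\sum_{j\in S}B_j}\le q .
\]

Let $S\ne S'$, and suppose without loss of generality that $i\in S\setminus S'$. Then $i\notin\{1,N\}$. With the other coordinates fixed, the map
\[
(B_1,B_i,B_N)\mapsto\Big(\sum_{j\in S'}B_j,\ \sum_{j\in S}B_j,\ \sum_{j\le N}B_j\Big)
\]
is triangular with unit diagonal, and so is a bijection of $\mathbb Z_q^3$. Under $\bar P_\pm$ and given $Z$, the two subset sums are thus independent and uniform. It follows that $\bar P_\pm(L_SL_{S'})=1$, while $\bar P_\pm L_S^2\le q$. For the mixtures $Q_\pm=|\mathcal S|^{-1}\sum_SP_{S,\pm}^{\,n}$ we obtain
\[
\chi^2(Q_\pm,\bar P_\pm^{\,n})=|\mathcal S|^{-2}\sum_{S,S'}\{\bar P_\pm(L_SL_{S'})\}^n-1\le q^n2^{6-d}.
\]
This tends to zero, because $\log_2q\le(2/\log2)\log\log n+O(1)$ and $2/\log2<3$.

Under $\bar P_\pm$, the conditional law of $B$ given $Z$ does not depend on the sign. So $\mathrm{TV}(\bar P_+^{\,n},\bar P_-^{\,n})$ is the distance between the two samples of $Z$. Outside an event of probability at most $2/n$, every sampled $Z$ equals $(X,0,J,A,Y)$. That distance is therefore at most $4/n$ plus the distance found in setting (S). Hence $\mathrm{TV}(Q_+,Q_-)\to0$.

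The target does not depend on $S$, so the maximum risk over the laws $P_{S,\pm}$ is at least the left side of \eqref{eq:lecam}.
\end{proof}

In the next two proofs we put $a=-R-\log R$. By passing to subsequences, we may assume that one of the following holds for all $n$:
\[
\text{Case I: } e^R=n\epsilon^2;\qquad\qquad\text{Case II: } e^R=1/\delta .
\]

\subsection{Theorem~\ref{th:minimax} and Corollary~\ref{co:rootn}}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, fix $p'\in(p,1)$ and let $\eta=\gamma\log(1/p')/R$. Take $X$ constant, and define
\[
g_j=\expit(a+\gamma j),\qquad g=g_{V_++U},\qquad\hat g=g_{J_+}.
\]
Then $\logit g=a+\gamma V_++\gamma U$ is additive, and $U$ changes it by $\gamma$. If $J\ge1$, then $V\ge0$ and $g=\hat g=g_J$. By \eqref{eq:odds}, $\beta=0$ on that event.

In Case I take $\kappa=0$. Then $V\ge0$ and $\hat g=g$ almost surely. Also
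\[
n\epsilon^2\PP(A=1,\beta\ne0)\le n\epsilon^2g_0\le1/R\to0.
\]

In Case II take $\kappa=g_0/(\rho g_1)$. This tends to $e^{-\gamma}$, so $\kappa\le\rho$ for large $n$. If $J\le0$, then $g=g_U$. By \eqref{eq:odds}, the odds of $U=1$ given $J=j\le0$ and $A=1$ are $\rho\kappa g_1/g_0=1$. Thus $\beta=0$ almost surely. Moreover, $|\hat g-g|\le g_1\le e^\gamma\delta/R\le\delta$ for large $n$.

In both cases $\PP(V\ge0)\to1$. With $v=\lceil(R+2\log R)/\gamma\rceil$,
\[
Eg\ge g_v\,\PP(V\ge v)=g_v\,\PP(V\ge0)\,\rho^v\to p'>p .
\]
Lemma~\ref{le:hide} gives the lower bound $\{1-o(1)\}\gamma\epsilon\log(1/p')/(2R)$. Letting $p'\downarrow p$ proves the theorem.

For the corollary, $\Pn\hat m$ has risk at most $\epsilon+n^{-1/2}$. Conversely, suppose $n\epsilon^2\to\infty$ along a subsequence. The model contains its version with $\delta=0$. Along that subsequence, $n^{1/2}\Risk(\M)$ is then at least a constant times $(n\epsilon^2)^{1/2}/\log(n\epsilon^2)$, which diverges.
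\end{proof}

\subsection{Theorem~\ref{th:local}}
\begin{proof}
Let $\lambda=f/(1-F)$. On $\M_F$, the quantity $(R/\ell)\log(G_k/G_{k+1})$ is the average of $\lambda$ over $[a_k/R,a_{k+1}/R]$. These intervals have length $\ell/R\to0$ and cover $[-1+\ell/R,-\ell/R]$. Hence $Rh\to\lambda_*$, and Theorem~\ref{th:upper} gives the upper bound.

For the lower bound we carry out the previous construction on the scale of the cumulative hazard. Fix $\lambda'\in(0,\lambda_*)$ and let $\eta=\gamma\lambda'/R$. Put
\[
\psi(x)=R\,F^{-1}(1-e^{-x})\quad(x>0),\qquad x_0=-\log\{1-F(a/R)\}.
\]
If $\Lambda$ is standard exponential, then $\psi(\Lambda)/R$ has distribution $F$. We have $x_0\to-\log\{1-F(-1)\}>0$. For large $n$, $\psi(x_0)=a$, and continuity at $-1$ gives $\lambda\ge\lambda'$ on $[a/R,\infty)$. Since $\psi'=R/\lambda(\psi/R)$ on $[x_0,\infty)$,
\begin{equation}\label{eq:psi}
0\le\psi(x+\eta)-\psi(x)\le\gamma\qquad(x\ge x_0).
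\end{equation}
Take $\kappa=0$ in Case I, and $\kappa=e^{-\gamma/2}/\rho$ in Case II. In both cases $\PP(J\ge1)\to1$, and $\PP(J=j)\propto\rho^j$ for $j\ge1$.

\emph{The fitted score.} Let $X=(D,\Xi,\Lambda')$ have independent components. The variable $\Xi$ has density proportional to $e^{-\eta\xi}$ on $[0,1)$. The variable $D$ is Bernoulli with mean $e^{-x_0-\eta}/\PP(J\ge1)$, which is below one for large $n$. The law of $\Lambda'$ is chosen below. Let $\mathcal G=\{D=1\}$ in Case I, and $\mathcal G=\{D=1,J\ge1\}$ in Case II. Define
\[
\Lambda=\begin{cases}x_0+\eta(J+\Xi)&\text{on }\mathcal G,\\ \Lambda'&\text{otherwise,}\end{cases}
\qquad\hat g=\expit\psi(\Lambda).
\]
Given $J\ge1$, the variable $\eta(J-1+\Xi)$ is standard exponential. The event $\{D=1,J\ge1\}$ therefore contributes the density $e^{-x}$ on $[x_0+\eta,\infty)$ to the law of $\Lambda$. In Case I we have $\PP(J=0)/\PP(J\ge1)=(1-\rho)/(2\rho)$, so $\{D=1,J=0\}$ contributes the density $e^{-x}/2$ on $[x_0,x_0+\eta)$.

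In either case, the standard exponential law minus the contribution of $\mathcal G$ is a nonnegative measure on $(0,x_0+\eta)$, of mass $1-\PP(\mathcal G)$. Let $\Lambda'$ follow this measure, normalized. Then $\Lambda$ is standard exponential, so $\hat T/R$ has distribution $F$. By \eqref{eq:psi}, $\hat g\le e^{a+\gamma}$ outside $\{D=1,J\ge1\}$.

\emph{The true score in Case I.} Let $g=\hat g$. Changing $U$ has no effect if $D=0$, and changes $\logit g$ by at most $\gamma$ if $D=1$, by \eqref{eq:psi}. By \eqref{eq:odds}, $\beta=0$ on $\{D=1,J\ge1\}$. Thus $n\epsilon^2\PP(A=1,\beta\ne0)\le e^\gamma/R\to0$.

\emph{The true score in Case II.} Write $g_j(\xi)=\expit\psi\{x_0+\eta(j+\xi)\}$ for $j\ge0$, and let
\[
g=\begin{cases}g_J(\Xi),&D=1,\ V\ge0,\\ e^{\gamma U/2}g_0(\Xi),&D=1,\ V<0,\\ e^a/n,&D=0.\end{cases}
\]
On $\mathcal G$ we have $g=\hat g$. Elsewhere both are at most $e^{a+2\gamma}$, which is at most $\delta$ for large $n$. Hence $\|\hat g-g\|\le\delta$. Changing $U$ changes $\logit g$ by at most $\gamma$ in the first line, by $\gamma/2+o(1)$ uniformly in the second, and not at all in the third.

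On $\{D=1\}$, by \eqref{eq:odds}, the odds of $U=1$ given $X$, $J$ and $A=1$ equal $1$ if $J\ge1$, and equal $\rho\kappa e^{\gamma/2}=1$ if $J\le0$. So $\beta=0$ there, and $n\epsilon^2\PP(A=1,\beta\ne0)\le e^a\to0$.

In both cases $Eg\ge E\hat g-\delta\to1-F(0)>p$. Lemma~\ref{le:hide} now gives a subset of $\M_F$ with minimax risk at least $\{1-o(1)\}\gamma\epsilon\lambda'/(2R)$. Let $\lambda'\uparrow\lambda_*$.
\end{proof}

\subsection{Proposition~\ref{pr:sensible}}
\begin{proof}
The estimator $\Pn\hat m$ has risk at most $2\epsilon$. Replacing $\hat m$ by $1/2$ and $\epsilon$ by $1/2$ in $\trim$ gives risk $O(1/\log n)$, by Theorem~\ref{th:upper}. This proves the upper bound.

For the lower bound, fix $L\ge1$ and $c>0$ with $e^{-2c/\gamma}L/(L+1)>p$. Use \eqref{eq:UV} with $\eta=c/\log n$ and $\kappa=\rho^L$, and let $\hat T=T=\gamma J-2\log n$. Then $\PP(V\ge0)\to L/(L+1)$. Considering the event $\gamma V\ge2\log n+\log\log n$ shows that $\liminf Eg\ge e^{-2c/\gamma}L/(L+1)>p$. By \eqref{eq:odds}, $\beta_J=E(2U-1\mid J)$ is zero for $J\ge1$, and equals $-\tanh\{(L+1)\eta/2\}$ for $J\le0$.

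Let $\mu=\min[1,\epsilon/\{(L+1)\eta\}]$. Given $(U,V)$, draw $\Omega\in[0,1]$ from the density $x\mapsto1\pm\mu(2U-1)(2x-1)$. Take $W_P=(U,\Omega)$ and $W_I=V$, padded with constants. Let $Y=A\Omega$, so that $m=\Omega$. Then A1 and A2 hold. Define
\[
\hat m=\Omega\mp\mu\beta_J\,\Omega(1-\Omega).
\]
We have $|\hat m-m|\le\epsilon$. Also, $\hat m$ is the conditional distribution function of $\Omega$ given $J$, evaluated at $\Omega$. Under both signs it is therefore uniform on $[0,1]$ and independent of $(J,A)$.

We have $Y=A\hat m$ unless $A=1$ and $J\le0$, an event of probability at most $n^{-2}$. The two samples of $(\hat g,\hat m,A,Y)$ are thus within $2/n$ in total variation. The targets are $\theta_\pm=1/2\mp\mu\tanh(\eta/2)/6$. Arguing as in \eqref{eq:lecam}, the risk is at least a constant times $\mu\eta\asymp\min(\epsilon,1/\log n)$.
\end{proof}

\end{document}
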